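\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\wo}[1]{<^{\mathsf w}_{#1}}
\newcommand{\winf}[1]{\mathrel{|\!\!\sim^{\mathsf w}_{#1}}}
\newcommand{\ew}{\equiv_{\mathrm w}}
\newcommand{\ed}{\equiv_{\mathrm d}}
\newcommand{\es}{\equiv_{\mathrm s}}
\newcommand{\inter}{\dashv\vdash}
\newcommand{\Pw}{\ensuremath{\mathrm{P}^{\mathsf w}}}
\newcommand{\vf}[2]{\langle #1,\,#2\rangle}

\title{Strong Equivalence for System W Has a Complete Calculus\\
and Finest Syntax Splittings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when conditionals can be exchanged without affecting inference with system W, and whether the syntax splittings of a belief base survive such an exchange. All results concern finite propositional belief bases that are consistent in the sense of having a tolerance partition. We first show that Parikh's finest splitting theorem fails for system W: two bases with the same inferences can have syntax splittings whose common refinement belongs to no base with these inferences. We then call two bases strongly equivalent if they have the same inferences whenever the same conditionals, possibly with new atoms, are added to both. We prove that this is interderivability in a calculus of seven rules, which becomes system P when right weakening is added. Up to strong equivalence, every consistent base has a unique finest splitting, computable in polynomial time with an NP oracle. For consistent bases, strong equivalence is coNP-complete, whereas having the same system W inferences is $\Theta_2^p$-complete.
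\end{abstract}

\section{Introduction}

A conditional belief base often deals with several unrelated subjects. Syntax splitting expresses that these subjects should not interfere with each other. The idea goes back to \citet{Parikh}, who proved that a finite propositional theory has a unique finest splitting into parts over disjoint signatures; see also \citet{KM}. In Parikh's theorem the theory may be rewritten in any equivalent form, so its subjects do not depend on its wording.

For reasoning from conditionals, \citet{KBB} formulated syntax splitting as two postulates, relevance and independence. \citet{HB} proved that both hold for system W, an extension of system Z due to \citet{KB}. The postulates were later generalized to parts with overlapping signatures \citep{HKMHB}. These results refer to the atoms that occur in the conditionals as they are written. But system W is sensitive to wording, since bases with the same ranking models can have different inferences. This raises two questions. Which rewritings of a belief base are harmless for system W? And does a belief base have a finest splitting up to such rewritings?

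Equivalence of belief bases with respect to an inference operator has been studied in connection with normal forms \citep{BH,BHS} and with the role of syntax in inductive inference \citep{HBMS}. We will see that having the same inferences is too weak a notion for either question. We use \emph{strong equivalence}, that is, exchangeability inside every larger base. This notion comes from logic programming, where it is captured by the logic of here-and-there \citep{LPV} and is coNP-complete \citep[see][]{Turner}. The closest earlier result is by \citet{FTW}. They characterize strong equivalence of ranked preference rules, which order interpretations in the way that system W orders worlds. Their ranks are given explicitly and stay fixed when rules are added. In system W the ranks are computed from the whole base, so added conditionals can reorder the original ones. To our knowledge, strong equivalence for system W has not been characterized before.

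In this paper, we answer both questions for consistent belief bases, allowing the added conditionals to use new atoms. We give a calculus \Pw\ such that two bases are strongly equivalent exactly if each can be derived from the other (Proposition~\ref{prop:main}). Thus \Pw\ plays the role for system W that the logic of here-and-there plays for answer sets. Finest splittings need not exist up to ordinary equivalence (Proposition~\ref{prop:fail}), but the calculus shows that they always exist up to strong equivalence (Proposition~\ref{prop:finest}). They can be computed with a SAT oracle (Proposition~\ref{prop:conp}), so the theorem of Haldimann and Beierle can be applied to splittings that are not visible in the given conditionals.

Sec.~\ref{sec:background} recalls system W, and Sec.~\ref{sec:equiv} defines splittings up to equivalence and gives the counterexamples. The calculus is introduced in Sec.~\ref{sec:calculus} and shown to characterize strong equivalence in Sec.~\ref{sec:main}. Sec.~\ref{sec:finest} treats finest splittings, Sec.~\ref{sec:complexity} treats complexity, and Sec.~\ref{sec:conclusion} concludes.

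\section{Reasoning with Conditionals and System W}
\label{sec:background}

A signature $\Sigma$ is a finite set of atoms, taken from an infinite supply. Formulas may contain $\top$ and $\bot$. We write $AB$ for $A\wedge B$ and $\ol A$ for $\neg A$. The set of worlds over $\Sigma$ is $\Omega_\Sigma$, and a world is also read as the conjunction of its literals. Worlds $\omega,\omega'$ over disjoint signatures combine to a world $\omega\cdot\omega'$.

For a conditional $r=(B|A)$, let $A_r=A$, $V_r=AB$ and $F_r=A\ol B$. The models of $V_r$ \emph{verify} $r$, and the models of $F_r$ \emph{falsify} it. We call $r$ \emph{trivial} if $F_r$ is unsatisfiable, and \emph{void} if even $A_r$ is unsatisfiable. A \emph{belief base} is a finite set of non-void conditionals.

A \emph{ranking} is a function $\kappa:\Omega_\Sigma\to\mathbb N\cup\{\infty\}$. It is \emph{proper} if all its values are finite and one of them is $0$. We put $\kappa(A)=\min\{\kappa(\omega)\mid\omega\models A\}$, with $\min\emptyset=\infty$. Evaluating $\kappa$ in this way on the worlds of a sub-signature gives its \emph{marginal}. The ranking \emph{accepts} $r$ if $\kappa(F_r)=\infty$ or $\kappa(V_r)<\kappa(F_r)$; in both cases $\kappa(A_r)=\kappa(V_r)$. A \emph{model} of a belief base $\Delta$ is a proper ranking that accepts all its members, and $\Delta$ is \emph{consistent} if it has a model.

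A set of conditionals \emph{tolerates} $r$ if some world verifies $r$ and falsifies no member of the set. The \emph{layer} $\Delta^i$ consists of the members of $\Delta\setminus\bigcup_{j<i}\Delta^j$ that this set tolerates. We use the following facts \citep{Pearl,GP}. The layers exhaust $\Delta$, and form its \emph{tolerance partition}, iff $\Delta$ is consistent. In this case $\Delta$ has a pointwise least model $\kappa_\Delta$, the ranking of system Z. Its worlds of rank $0$ falsify no member of $\Delta$, and each $r\in\Delta$ lies in layer $\kappa_\Delta(A_r)$.

If $\Delta$ and $\Gamma$ are consistent bases over disjoint signatures, then $\Delta\cup\Gamma$ is consistent and
\begin{equation}\label{eq:max}
\kappa_{\Delta\cup\Gamma}(\omega\cdot\omega')=\max\{\kappa_\Delta(\omega),\kappa_\Gamma(\omega')\}.
\end{equation}
Indeed, the right side has the marginals $\kappa_\Delta$ and $\kappa_\Gamma$, and it is a lower bound for every model. In particular, each conditional keeps its layer, as in \citet[Lemma~1]{HB}.

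\begin{definition}[system W; \citealp{KB}]
Let $\Delta$ be consistent, and let $\xi^i(\omega)$ be the set of members of $\Delta^i$ falsified by $\omega$. Write $\omega\sqsubseteq^m_\Delta\omega'$ if $\xi^m(\omega)\subseteq\xi^m(\omega')$ and $\xi^i(\omega)=\xi^i(\omega')$ for all $i>m$. The \emph{preferred structure} is given by
\[
\omega\wo{\Delta}\omega'\quad\text{iff}\quad
\omega\sqsubseteq^m_\Delta\omega'\text{ and }\omega'\not\sqsubseteq^m_\Delta\omega\text{ for some }m\in\mathbb N.
\]
We have $A\winf{\Delta}B$ if for each $\omega'\models A\ol B$ there is an $\omega\models AB$ with $\omega\wo{\Delta}\omega'$.
\end{definition}

For distinct worlds, $\omega\wo{\Delta}\omega'$ holds iff $\omega\vee\omega'\winf{\Delta}\omega$. So the preferred structure and the inference relation determine each other. Atoms that do not occur in $\Delta$ affect neither the layers nor the comparison of worlds. We may therefore compare bases over any signature that contains their atoms.

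\section{Syntax Splitting up to Equivalence}
\label{sec:equiv}

We distinguish three notions of equivalence by the contexts in which two bases are compared.

\begin{definition}[equivalences]
Belief bases $\Delta,\Delta'$ are
\begin{itemize}
\item \emph{equivalent}, $\Delta\ew\Delta'$, if both are inconsistent, or both are consistent and have the same system W inferences;
\item \emph{equivalent in disjoint contexts}, $\Delta\ed\Delta'$, if $\Delta\cup\Gamma\ew\Delta'\cup\Gamma$ for every belief base $\Gamma$ that shares no atom with $\Delta\cup\Delta'$;
\item \emph{strongly equivalent}, $\Delta\es\Delta'$, if $\Delta\cup\Gamma\ew\Delta'\cup\Gamma$ for every belief base $\Gamma$ over any signature.
\end{itemize}
\end{definition}

\begin{definition}[splittings]
Let $\Delta$ be a belief base over $\Sigma\neq\emptyset$. A partition $\Pi$ of $\Sigma$ is a \emph{syntax splitting} of $\Delta$ if the atoms of each conditional lie in a single block. For ${\approx}\in\{\ew,\ed,\es\}$, it is a \emph{$\approx$-splitting} of $\Delta$ if it is a syntax splitting of some base $\Delta'\approx\Delta$ over $\Sigma$. A $\approx$-splitting is \emph{finest} if it refines all $\approx$-splittings of $\Delta$.
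\end{definition}

\citet{HB} proved the following. If $\Delta=\Delta_1\cup\Delta_2$ is consistent, with parts over disjoint signatures $\Sigma_1,\Sigma_2$, then for all $A,B$ over $\Sigma_1$ and all satisfiable $D$ over $\Sigma_2$,
\begin{equation}\label{eq:synsplit}
AD\winf{\Delta}B\quad\text{iff}\quad A\winf{\Delta}B\quad\text{iff}\quad A\winf{\Delta_1}B .
\end{equation}
For these queries, $\Delta_1$ can be replaced by any equivalent base over $\Sigma_1$. For other queries this can fail.

\begin{example}\label{ex:replace}
Let $\Delta=\{(a|\top),(b|\ol a)\}$ and $\Delta'=\{(a|\top),(a\vee b|\top)\}$. Both bases put the two models of $a$ below $\ol a b$, and $\ol ab$ below $\ol a\,\ol b$. Hence $\Delta\ew\Delta'$. However, $(b|\ol a)$ lies in layer $1$ and $(a\vee b|\top)$ lies in layer $0$. After adding $(c|\top)$, the world $\ol a b\ol c$ is preferred to $\ol a\,\ol b c$ for the first base, while the two worlds are incomparable for the second. So $\Delta\not\ed\Delta'$.
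\end{example}

The next proposition shows that neither of the two weaker equivalences admits a version of Parikh's theorem.

\begin{proposition}\label{prop:fail}
There is a consistent belief base that has no finest $\ew$-splitting and no finest $\ed$-splitting.
\end{proposition}
\begin{proof}
Consider the bases
\[
\Delta=\{(a|\top),\ (c|\top),\ (b|\ol a\vee\ol b)\},\qquad
\Delta'=\{(a|\top),\ (c|\top),\ (b|\ol c\vee\ol b)\}.
\]
In both, the first two conditionals form layer $0$. The third forms layer $1$ and is falsified exactly by the models of $\ol b$. Since disjoint contexts preserve layers, $\Delta\ed\Delta'$. The two bases have the syntax splittings $\{\{a,b\},\{c\}\}$ and $\{\{a\},\{b,c\}\}$, so a finest splitting of either kind would consist of singletons.

Assume that $\Delta''\ew\Delta$ and that each conditional of $\Delta''$ mentions at most one atom. As $\Delta''$ is consistent, each of its non-trivial members can be both verified and falsified. Such a member has a tautological antecedent and thus lies in layer $0$. Hence $\wo{\Delta''}$ is strict inclusion between the sets of falsified conditionals. From $abc\wo{\Delta}\ol abc$ we obtain an $r\in\Delta''$ with $F_r\equiv\ol a$. But we also have $\ol abc\wo{\Delta}a\ol bc$, and only the first of these two worlds falsifies $r$. This is a contradiction.
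\end{proof}

\section{System \Pw}
\label{sec:calculus}

System P \citep{KLM} consists of reflexivity, left logical equivalence, the rules (And) and (Or) below, right weakening, and cautious monotony. The last two rules can produce conditionals whose addition changes the preferred structure. Adding $(a|\top)$ to $\{(ab|\top)\}$ creates a preference for $a\ol b$ over $\ol a\,\ol b$. Adding $(b|a)$ to $\{(a|\top),(b|\top)\}$ destroys this preference. Our calculus keeps restricted forms of both rules.

\begin{definition}[system \Pw]
System \Pw\ has the following rules.
\begin{gather*}
\text{(Ref)}\ \ \frac{}{(A|A)}\qquad\qquad
\text{(Eq)}\ \ \frac{(B|A)}{(B'|A')}\quad\text{if }A\equiv A'\text{ and }AB\equiv A'B'\\[1ex]
\text{(And)}\ \ \frac{(B|A)\quad(C|A)}{(BC|A)}\qquad
\text{(Or)}\ \ \frac{(C|A)\quad(C|B)}{(C|A\vee B)}\qquad
\text{(Dis)}\ \ \frac{(B|A)\quad(C|A)}{(B\vee C|A)}\\[1ex]
\text{(Exc)}\ \ \frac{(B|A)\quad(C|A\ol BD)}{(B\vee D\ol C\,|\,A)}\qquad\qquad
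\text{(WCM)}\ \ \frac{(B|A)\quad(C|A)}{(C\,|\,A(B\vee\ol C))}
\end{gather*}
We write $\Delta\vdash r$ if $r$ is derivable from $\Delta$, and $\Delta\inter\Delta'$ if each of the two sets derives all members of the other.
\end{definition}

The disjunction rule (Dis) and the exception rule (Exc) are cases of right weakening that require a second premise. For instance, (Exc) combines ``birds usually fly'' and ``flightless birds are usually heavy'' into ``birds usually fly or are not heavy''. Rule (WCM) is a weak form of cautious monotony. All seven rules are derivable in system P. Conversely, \Pw\ together with right weakening yields cautious monotony, and hence system P: given $(B|A)$ and $(C|A)$, weaken the latter to $(\ol B\vee C|A)$, and then (WCM) and (Eq) give $(C|AB)$.

Every trivial conditional is derivable by (Ref) and (Eq). If $VF$ is unsatisfiable, we write $\vf VF$ for $(\ol F|V\vee F)$, which is verified by the models of $V$ and falsified by those of $F$. By (Eq), each $r$ is interderivable with $\vf{V_r}{F_r}$. Applying (Or) with the trivial conditional $(\ol F|V')$ gives
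\begin{equation}\label{eq:ext}
\vf VF\vdash\vf{V'}F\qquad\text{if $V\models V'$ and $V'F$ is unsatisfiable.}
\end{equation}

The semantics of \Pw\ records a ranking, which assigns layers to conditionals, and one comparison of two worlds.

\begin{definition}[probe]
A \emph{probe} is a tuple $(\kappa,m,x,y)$ of a ranking $\kappa$, a number $m\in\mathbb N$ and worlds $x,y$. It is \emph{proper} if $\kappa$ is. For $i\in\mathbb N\cup\{\infty\}$, a formula $F$ is \emph{$i$-regular} for this probe if
\begin{itemize}
\item $i<m$, or
\item $i=m$, and $x\models F$ implies $y\models F$, or
\item $i>m$, and $x\models F$ iff $y\models F$.
\end{itemize}
The probe \emph{satisfies} $r$ if $\kappa$ accepts $r$ and $F_r$ is $\kappa(A_r)$-regular. It satisfies a set of conditionals if it satisfies each member.
\end{definition}

A probe with $x=y$ satisfies exactly the conditionals that $\kappa$ accepts. For a consistent base $\Delta$, the definition gives
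\begin{equation}\label{eq:probe}
x\sqsubseteq^m_\Delta y\quad\text{iff}\quad(\kappa_\Delta,m,x,y)\text{ satisfies }\Delta .
\end{equation}
The marginal of a probe on a sub-signature $\Sigma$ is obtained by marginalizing $\kappa$ and restricting $x,y$. It satisfies the same conditionals over $\Sigma$. Every (proper) probe is the marginal of a (proper) probe over any larger signature. Hence the signature can be left implicit.

\section{System \Pw\ Characterizes Strong Equivalence}
\label{sec:main}

We prepare the characterization with three lemmas. The first states that \Pw\ is sound for probes.

\begin{lemma}\label{lem:sound}
If $\Delta\vdash r$, then every probe that satisfies $\Delta$ satisfies $r$.
\end{lemma}
\begin{proof}
Fix a probe $(\kappa,m,x,y)$. The conditionals accepted by $\kappa$ are closed under system P, so only regularity has to be checked. It has the following properties.
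\begin{enumerate}
\item[(R1)] The $i$-regular formulas include $\bot$ and are closed under $\wedge$ and $\vee$.
\item[(R2)] If $F$ is $i$-regular and $j\leq i$, then $F$ is $j$-regular.
\item[(R3)] If $F$ is $i$-regular, and $j<i$ or $i=\infty$, then $\ol F$ is $j$-regular.
\end{enumerate}
For (R3), note that $j\geq m$ forces $i>m$, so that $x$ and $y$ agree on $F$.

Rules (Ref) and (Eq) are immediate. For the other rules, let $r_1,r_2$ be premises that the probe satisfies, and let $r$ be the conclusion. For (And) and (Or), we have $F_r\equiv F_{r_1}\vee F_{r_2}$, and for (Dis), $F_r\equiv F_{r_1}F_{r_2}$. In these cases $\kappa(A_r)\leq\kappa(A_{r_1}),\kappa(A_{r_2})$, so (R2) and (R1) apply. For (Exc), we have $F_r\equiv F_{r_1}\ol{F_{r_2}}$ and $\kappa(A_{r_2})\geq\kappa(F_{r_1})$. The latter rank is infinite or greater than $\kappa(A)$, so (R3) and (R1) apply. For (WCM), we have $F_r\equiv F_{r_2}$. Moreover, $\kappa(A_r)=\kappa(A)$ because $AB\models A_r\models A$ and $\kappa(AB)=\kappa(A)$.
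\end{proof}

The next lemma gives completeness. Its proof runs a variant of the tolerance test of \citet{GP} that avoids the antecedent of the conditional to be derived. The derivation is then built from the conditionals that remain.

\begin{lemma}\label{lem:complete}
Let $\Delta$ be a finite set of conditionals. Then $\Delta\vdash r$ in each of the following cases.
\begin{enumerate}
\item[(a)] Every probe that satisfies $\Delta$ satisfies $r$.
\item[(b)] $\Delta$ is a consistent belief base, and every proper probe that satisfies $\Delta$ satisfies $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $r$ is not trivial.

\emph{Step 1: a ranking.}
Let $\Delta_0=\Delta$. As long as there is a world $\omega_i\not\models A_r$ that verifies some member of $\Delta_i$ and falsifies none, choose one and let $\Delta_{i+1}$ be the set of members of $\Delta_i$ that $\omega_i$ does not verify. The process stops with some $\Delta_\ell$. Put
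\[
U=A_r\vee\bigvee_{s\in\Delta_\ell}A_s,\qquad G=\bigvee_{s\in\Delta_\ell}F_s .
\]
Then $G\models U$, and $U\ol G\models A_r$ because the process has stopped. The worlds $\omega_0,\dots,\omega_{\ell-1}$ are distinct. None of them satisfies $U$, since they neither verify nor falsify a member of $\Delta_\ell$. Define
\[
\kappa(\omega)=\begin{cases}
i&\text{if }\omega=\omega_i,\\
\ell&\text{if }\omega\models U\ol G,\\
g(\omega)&\text{otherwise,}
\end{cases}
\]
where $g=\infty$ in case (a) and $g=\ell+1+\kappa_\Delta$ in case (b). All models of $G$ fall under the last clause. The ranking $\kappa$ accepts every $s\in\Delta$, as the following three cases show.
\begin{enumerate}
\item If $s\in\Delta_i\setminus\Delta_{i+1}$, then $\omega_i$ verifies $s$ and none of $\omega_0,\dots,\omega_i$ falsifies it. Here $\kappa(A_s)<\ell$.
\item If $s\in\Delta_\ell$ and $A_s\not\models G$, then $\kappa(V_s)=\ell<\kappa(F_s)$. Here $\kappa(A_s)=\ell$.
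\item If $s\in\Delta_\ell$ and $A_s\models G$, then $\kappa$ agrees with $g$ on the models of $A_s$, and $g$ accepts $s$. Here $\kappa(A_s)>\ell$. We call these conditionals \emph{exceptional}.
\end{enumerate}
In case (b), a $\kappa_\Delta$-minimal model of $U$ falsifies no member of $\Delta_\ell$. So $\kappa$ takes all the values $0,\dots,\ell$ and is proper.

In both cases, the hypothesis for a probe $(\kappa,0,x,x)$ shows that $\kappa$ accepts $r$. Since $\kappa(V_r)\geq\kappa(U)\geq\ell$, no model of $U\ol G$ falsifies $r$. Hence
\begin{equation}\label{eq:UG}
U\ol G\models V_r\qquad\text{and}\qquad F_r\models G .
\end{equation}

\emph{Step 2: derivable conditionals with antecedent $U$.}
Call a formula $X$ \emph{available} if $X\models G$ and $\Delta\vdash(\ol X|U)$. This notion respects logical equivalence, and $\bot$ is available. For $s\in\Delta_\ell$, the formula $F_s$ is available by \eqref{eq:ext} with $V'=U\ol{F_s}$. Available formulas are closed under $\vee$ by (And) and under $\wedge$ by (Dis). In particular, $G$ is available. If $s=(C|D)$ is exceptional, then $D\equiv UGD$. So (Exc), applied to $(\ol G|U)$ and $s$, gives $(\ol G\vee F_s|U)$. Thus $G\ol{F_s}$ is available for every exceptional $s$.

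\emph{Step 3: $F_r$ is available.}
Let $x\models F_r$ and $y\not\models F_r$. As $\kappa(A_r)\geq\ell$, the probe $(\kappa,\ell,x,y)$ does not satisfy $r$. By the hypothesis, there is an $s\in\Delta$ such that $F_s$ is not $\kappa(A_s)$-regular. By Step~1 there are two possibilities. Either $s\in\Delta_\ell$, $x\models F_s$ and $y\not\models F_s$; then put $X_{x,y}=F_s$. Or $s$ is exceptional, $y\models F_s$ and $x\not\models F_s$; then put $X_{x,y}=G\ol{F_s}$. Since $x\models G$ by \eqref{eq:UG}, in both cases $X_{x,y}$ is available, true in $x$ and false in $y$. Therefore
\[
F_r\equiv\bigvee_{x\models F_r}\Bigl(G\wedge\bigwedge_{y\not\models F_r}X_{x,y}\Bigr)
\]
is available.

Finally, (WCM) applied to $(\ol G|U)$ and $(\ol{F_r}|U)$ gives $\vf{U\ol G}{F_r}$. With \eqref{eq:UG} and \eqref{eq:ext} we obtain $\vf{V_r}{F_r}$, and hence $r$.
\end{proof}

The third lemma shows that a probe can be evaluated with two contexts. Let $\lambda$ be a ranking whose set of values is $\{0,\dots,N\}$, let $u\neq v$ be worlds of rank $N$, and let $m+1<N$. Let $L_i$ be a formula whose models are the worlds of $\lambda$-rank at least $i$, and put
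\begin{equation}\label{eq:contexts}
\Gamma_0=\{(\ol{L_{i+1}}|L_i)\mid 0\leq i<N\},\qquad
\Gamma^+=\Gamma_0\cup\{(\ol v|L_m)\},\qquad
\Gamma^-=\Gamma_0\cup\{(\ol u|L_{m+1})\}.
\end{equation}
The ranking $\lambda$ is a model of $\Gamma^+$ and of $\Gamma^-$. It is the least model of both, because every model $\mu$ of $\Gamma_0$ has $\mu(L_{i+1})>\mu(L_i)$ and hence $\mu(L_i)\geq i$.

\begin{lemma}\label{lem:test}
Suppose that $\Delta\cup\Gamma^+$ and $\Delta\cup\Gamma^-$ are consistent and have the same least model $\mu$, with marginal $\lambda$. Let $x,y$ be worlds over the joint signature that extend $u,v$, respectively. Then $(\mu,m,x,y)$ satisfies $\Delta$ iff
\[
x\wo{\Delta\cup\Gamma^+}y\qquad\text{and}\qquad y\wo{\Delta\cup\Gamma^-}x .
\]
\end{lemma}
\begin{proof}
Each $r\in\Delta$ is accepted by $\mu$ and lies in layer $\mu(A_r)$ of both unions. The worlds $x,y$ falsify the same members of $\Gamma_0$. The conditional $(\ol v|L_m)$ lies in layer $m$ and is falsified by $y$ but not by $x$. The conditional $(\ol u|L_{m+1})$ lies in layer $m+1$ and is falsified by $x$ but not by $y$. Let $n$ be the highest layer with a member of $\Delta$ that is falsified by exactly one of $x,y$, or $n=-1$ if there is none.

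If $n\leq m$, the second preference holds. The first holds iff $y$ falsifies every member of $\Delta$ in layer $m$ that $x$ falsifies, that is, iff the probe satisfies $\Delta$.

If $n>m$, the probe does not satisfy $\Delta$. Both comparisons are decided in layer $n$, and a member of $\Delta$ in this layer that is falsified by exactly one of $x,y$ rules out one of the two preferences.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{prop:main}
For consistent belief bases $\Delta,\Delta'$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta\es\Delta'$.
\item[(ii)] $\Delta$ and $\Delta'$ are satisfied by the same proper probes.
\item[(iii)] $\Delta\inter\Delta'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statements (ii) and (iii) are equivalent by Lemmas~\ref{lem:sound} and~\ref{lem:complete}(b).

\emph{Direction (ii) $\Rightarrow$ (i):}\quad
For every $\Gamma$, the bases $\Delta\cup\Gamma$ and $\Delta'\cup\Gamma$ are satisfied by the same proper probes. In particular, they have the same models. So either both are inconsistent, or they have the same least model. In the second case they have the same relations $\sqsubseteq^m$ by \eqref{eq:probe}, and hence the same preferred structure.

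\emph{Direction (i) $\Rightarrow$ (ii):}\quad
Let $\Sigma$ contain the atoms of both bases. We first show that the bases have the same models. Assume that a model $\kappa$ of $\Delta$ does not accept some $(B|A)\in\Delta'$. Then $A\ol B$ is satisfiable and $\kappa(A\ol B)\leq\kappa(AB)$. Double all ranks, add $1$ to the rank of every world that does not satisfy $A\ol B$, and subtract the minimum. This preserves strict inequalities between ranks and yields a model of $\Delta\cup\{(\ol B|A)\}$. But $\Delta'\cup\{(\ol B|A)\}$ is inconsistent, contradicting (i). The other inclusion is symmetric.

It remains to consider a probe $(\kappa,m,x,y)$ over $\Sigma$ where $\kappa$ is a model of both bases. Choose $N$ greater than $m+1$ and than all values of $\kappa$. Take a signature $\Sigma_0$ of sufficiently many new atoms, a surjection $h:\Omega_{\Sigma_0}\to\{0,\dots,N\}$, and worlds $z\neq z'$ with $h(z)=h(z')=N$. Put
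\[
\lambda(\omega\cdot\omega')=\max\{\kappa(\omega),h(\omega')\},\qquad u=x\cdot z,\qquad v=y\cdot z'.
\]
Then $\lambda$ takes exactly the values $0,\dots,N$ and has the marginal $\kappa$, and $u,v$ are distinct worlds of rank $N$. Form $\Gamma^+$ and $\Gamma^-$ as in \eqref{eq:contexts}. Since $\lambda$ is a model of $\Delta$ and $\Delta'$, it is the least model of all four bases $\Delta\cup\Gamma^\pm$ and $\Delta'\cup\Gamma^\pm$. By (i) and Lemma~\ref{lem:test}, the probe $(\lambda,m,u,v)$ satisfies $\Delta$ iff it satisfies $\Delta'$. The same then holds for its marginal $(\kappa,m,x,y)$.
\end{proof}

In particular, a non-void conditional $r$ can be added to a consistent base $\Delta$ without effect in any context iff $\Delta\vdash r$. The argument that the models coincide used only consistency. It shows that the corresponding notion for system Z, whose inferences depend only on the models, is simply equality of models.

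In disjoint contexts the layers cannot move. This is the situation of fixed ranks, and the following is the counterpart of a result of \citet[Corollary~4 of the arXiv version]{FTW}.

\begin{proposition}\label{prop:disjoint}
Consistent belief bases satisfy $\Delta\ed\Delta'$ iff ${\sqsubseteq^m_\Delta}={\sqsubseteq^m_{\Delta'}}$ for all $m\in\mathbb N$.
\end{proposition}
\begin{proof}
\emph{Direction $\Leftarrow$:}\quad
An inconsistent $\Gamma$ makes both unions inconsistent. If $\Gamma$ is consistent and uses other atoms, all layers are preserved. Then $\sqsubseteq^m_{\Delta\cup\Gamma}$ is the intersection of $\sqsubseteq^m_\Delta$ and $\sqsubseteq^m_\Gamma$, and likewise for $\Delta'$.

\emph{Direction $\Rightarrow$:}\quad
Given $m$, take $N=m+2$ and $h,z,z'$ as in the previous proof. Form $\Gamma^\pm$ over $\Sigma_0$ from $\lambda=h$, $u=z$ and $v=z'$. By \eqref{eq:max}, Lemma~\ref{lem:test} applies. Together with \eqref{eq:probe}, it shows that $x\sqsubseteq^m_\Delta y$ iff $x\cdot z\wo{\Delta\cup\Gamma^+}y\cdot z'$ and $y\cdot z'\wo{\Delta\cup\Gamma^-}x\cdot z$. The same holds for $\Delta'$, and the claim follows.
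\end{proof}

\section{Strong Equivalence Admits Finest Splittings}
\label{sec:finest}

The components of a propositional formula that splits can be recovered by fixing all other atoms according to one of its models. For conditionals, such a substitution may change the layers or even destroy consistency. But it maps derivations in \Pw\ to derivations, because the rules are schematic and the side condition of (Eq) is preserved. This lets us carry the classical argument over.

Let $\Lambda$ be a finite set of conditionals over $\Sigma$, and let $\nu\in\Omega_\Sigma$ falsify none of them. For $S\subseteq\Sigma$, let $\Lambda[S]$ result from $\Lambda$ by replacing each atom of $\Sigma\setminus S$ with its truth value in $\nu$. Note that the members of $\Lambda[\emptyset]$ are trivial. A partition $\Pi$ of $\Sigma$ \emph{decomposes} $\Lambda$ if $\Lambda\inter\bigcup_{T\in\Pi}\Lambda_T$ for some finite sets $\Lambda_T$ of conditionals over $T$. The next lemma shows that one can always take $\Lambda_T=\Lambda[T]$.

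\begin{lemma}\label{lem:decompose}
Let $\Lambda$ and $\nu$ be as above.
\begin{enumerate}
\item[(a)] If $\Pi$ decomposes $\Lambda$, then $\Lambda[S]\inter\bigcup_{T\in\Pi}\Lambda[S\cap T]$ for every $S\subseteq\Sigma$.
\item[(b)] Among the partitions that decompose $\Lambda$, there is one that refines all others.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\Lambda\inter\bigcup_{T\in\Pi}\Lambda_T$. The ranking that is $0$ at $\nu$ and $\infty$ elsewhere accepts exactly the conditionals that $\nu$ does not falsify. So by Lemma~\ref{lem:sound}, $\nu$ falsifies no member of any $\Lambda_T$. Fix $T\in\Pi$ and apply the substitution that defines $\Lambda[T]$ to the derivations in both directions. It leaves $\Lambda_T$ unchanged and makes all members of the other parts trivial. Hence $\Lambda[T]\inter\Lambda_T$, and so $\Lambda\inter\bigcup_{T\in\Pi}\Lambda[T]$. Applying the substitution for $S$ to these derivations gives the claim.

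(b) If $\Pi$ and $\Pi'$ decompose $\Lambda$, then two applications of (a) give
\[
\Lambda\ \inter\ \bigcup_{S\in\Pi'}\Lambda[S]\ \inter\ \bigcup_{S\in\Pi'}\bigcup_{T\in\Pi}\Lambda[S\cap T].
\]
So the partition into the non-empty sets $S\cap T$ decomposes $\Lambda$. The claim follows because $\{\Sigma\}$ decomposes $\Lambda$ and there are only finitely many partitions.
\end{proof}

\begin{proposition}\label{prop:finest}
Every consistent belief base $\Delta$ has a unique finest $\es$-splitting. For any world $\nu$ that falsifies no member of $\Delta$, a partition $\Pi$ is a $\es$-splitting of $\Delta$ iff
\begin{equation}\label{eq:criterion}
\Delta\inter\bigcup_{T\in\Pi}\Delta[T].
\end{equation}
In this case, the non-void conditionals on the right form a base that is strongly equivalent to $\Delta$ and has the syntax splitting $\Pi$.
\end{proposition}
\begin{proof}
A suitable $\nu$ exists because $\Delta$ is consistent. A $\es$-splitting decomposes $\Delta$ by Proposition~\ref{prop:main}. A partition that decomposes $\Delta$ satisfies \eqref{eq:criterion} by Lemma~\ref{lem:decompose}(a). Now assume \eqref{eq:criterion}, and let $\Delta'$ consist of the non-void conditionals on its right side. Void conditionals are trivial, so $\Delta\inter\Delta'$. By Lemma~\ref{lem:sound}, $\Delta'$ is consistent, and Proposition~\ref{prop:main} gives $\Delta\es\Delta'$. Thus the $\es$-splittings are exactly the partitions that decompose $\Delta$, and Lemma~\ref{lem:decompose}(b) provides the finest one.
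\end{proof}

It follows that \eqref{eq:synsplit} holds for every $\es$-splitting $\{\Sigma_1,\Sigma_2\}$ of a consistent base $\Delta$, where $\Delta_1$ consists of the non-void members of $\Delta[\Sigma_1]$. Together with Example~\ref{ex:replace}, Propositions~\ref{prop:fail} and~\ref{prop:finest} also show that the three equivalences are pairwise different.

\begin{example}
The base $\Delta=\{(a|\top),(b|a\vee\ol b)\}$ has only the syntax splitting $\{\{a,b\}\}$. For $\nu=ab$, the set $\Delta[\{a\}]\cup\Delta[\{b\}]$ is $\{(a|\top),(b|\top)\}$, up to (Eq) and trivial conditionals. This set derives $\Delta$ by (WCM) and is derived from $\Delta$ by \eqref{eq:ext}. So the finest $\es$-splitting of $\Delta$ is $\{\{a\},\{b\}\}$.
\end{example}

\section{Deciding Equivalence and Finding Splittings}
\label{sec:complexity}

In this section, the input bases are assumed to be consistent. The upper bounds rest on the fact that small probes suffice.

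\begin{lemma}\label{lem:small}
Deciding $\Lambda\vdash r$, for a finite set $\Lambda$ of conditionals and a conditional $r$, is in coNP.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}(a), $\Lambda\nvdash r$ iff some probe $(\kappa,m,x,y)$ satisfies $\Lambda$ but not $r$. For each of the formulas $V_s$ ($s\in\Lambda$) and $F_r$ that has finite rank, select one model of minimal rank. Raise the rank of all other worlds to $\infty$. Each $s\in\Lambda$ is still accepted, and $\kappa(A_s)$ is unchanged. If $r$ was not accepted, this remains so. If $F_r$ was not $\kappa(A_r)$-regular, this remains so by (R2). Finally, renumber the finite ranks and $m$ together, preserving their order, so that they are at most $|\Lambda|+1$. The resulting probe has polynomial size and can be checked in polynomial time.
\end{proof}

\begin{proposition}\label{prop:conp}
For consistent belief bases, deciding $\Delta\es\Delta'$ is coNP-complete, and so is deciding whether a given partition is a $\es$-splitting of $\Delta$. The finest $\es$-splitting of $\Delta$ can be computed in polynomial time with an NP oracle.
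\end{proposition}
\begin{proof}
Membership in coNP follows from Lemma~\ref{lem:small} and Propositions~\ref{prop:main} and~\ref{prop:finest}; for the second problem, $\nu$ is guessed along with the probe.

For hardness, take a formula $\varphi$ and new atoms $p,q$, and let $\Delta=\{(\neg(\varphi pq)|\top)\}$. This base is consistent. If $\varphi$ is unsatisfiable, then $\Delta\es\emptyset$, and every partition is a $\es$-splitting. Otherwise $\Delta\not\ew\emptyset$. For $\nu\models\ol p\,\ol q$, the sets $\Delta[\{p\}]$ and $\Delta[\Sigma\setminus\{p\}]$ contain only trivial conditionals. So in this case $\{\{p\},\Sigma\setminus\{p\}\}$ is not a $\es$-splitting.

To compute the finest splitting, first find $\nu$ with the oracle. Let $\Sigma=\{a_1,\dots,a_n\}$ and $S_k=\{a_1,\dots,a_k\}$. By Lemma~\ref{lem:decompose}(b), there is a finest partition $\Pi_k$ of $S_k$ that decomposes $\Delta[S_k]$. We have $\Pi_1=\{S_1\}$, and $\Pi_n$ is the required splitting.

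Let $T\in\Pi_{k+1}$ with $a_{k+1}\notin T$. By Lemma~\ref{lem:decompose}(a), the restriction of $\Pi_{k+1}$ to $S_k$ decomposes $\Delta[S_k]$. So $T$ is a union of blocks of $\Pi_k$. By the same lemma for $\Pi_k$, these blocks decompose $\Delta[T]$, and they could replace $T$ in $\Pi_{k+1}$. Since $\Pi_{k+1}$ is finest, $T\in\Pi_k$. Consequently, the blocks of $\Pi_{k+1}$ that do not contain $a_{k+1}$ are exactly those $T\in\Pi_k$ for which $\{T,S_{k+1}\setminus T\}$ decomposes $\Delta[S_{k+1}]$, that is, for which
\[
\Delta[S_{k+1}]\inter\Delta[T]\cup\Delta[S_{k+1}\setminus T].
\]
By Lemma~\ref{lem:small}, $\Pi_{k+1}$ is obtained from $\Pi_k$ with at most $k$ oracle calls.
\end{proof}

A test for strong equivalence does not have to determine the tolerance partitions. The two weaker equivalences depend on them, and are complete for the class $\Theta_2^p$ of problems solvable in polynomial time with one round of parallel NP queries. We use two known facts. A constant number of such rounds gives the same class \citep{BussHay}. Given two graphs with minimum vertex covers of sizes $\tau_1$ and $\tau_2$, deciding $\tau_1\leq\tau_2$ is $\Theta_2^p$-complete \citep{SV}.

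\begin{proposition}\label{prop:theta}
For consistent belief bases, deciding $\Delta\ew\Delta'$ and deciding $\Delta\ed\Delta'$ are both $\Theta_2^p$-complete.
\end{proposition}
\begin{proof}
\emph{Membership:}\quad
If a ranking $\kappa$ accepts all of $\Delta$, then $\min\{\kappa,\kappa_\Delta\}$ is a model, so $\kappa\geq\kappa_\Delta$. Hence the layer of $r\in\Delta$ is at most $i$ iff some ranking accepts $\Delta$ and has $\kappa(V_r)\leq i$. In such a ranking we may raise all ranks above $i$ to $\infty$, and then keep only one verifying world per conditional as in Lemma~\ref{lem:small}. So this question is in NP, and one round of queries determines all layers of both bases. One further query asks whether the preferred structures differ on some pair of worlds. For $\ed$, by Proposition~\ref{prop:disjoint}, it asks the same about the relations $\sqsubseteq^m$ with $m\leq|\Delta|+|\Delta'|$.

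\emph{Hardness:}\quad
Take two graphs with at most $n$ vertices each. For $j\in\{1,2\}$ and $0\leq i\leq n$, construct in polynomial time a formula $\varphi_{j,i}$ that is satisfiable iff $\tau_j\leq i$. With new atoms $a_1,\dots,a_n,p,q$, let $K_0=\top$, $K_i=a_1\cdots a_i$ and $X_j=\bigvee_{i=0}^nK_i\varphi_{j,i}$. Put
\[
\Delta=\{(\ol{a_{i+1}}|K_i)\mid 0\leq i<n\}\cup\{\vf{X_2\ol p}{p},\ \vf{X_2\ol q}{q}\},\qquad
\Delta'=\Delta\cup\{\vf{X_1\ol p}{p}\}.
\]
Let $\lambda(\omega)=\max\{i\mid\omega\models K_i\}$, so that $\lambda(X_j)=\tau_j$. Every model of $\Delta$ is at least $\lambda$. The ranking that equals $\lambda$ on the models of $\ol p\,\ol q$ and $n+1$ elsewhere is a model of $\Delta'$. Hence both bases are consistent, $(\ol{a_{i+1}}|K_i)$ lies in layer $i$, and each conditional built from $X_j$ lies in layer $\tau_j$.

If $\tau_1\leq\tau_2$, then $p$ is $\tau_1$-regular whenever it is $\tau_2$-regular, by (R2). So $\Delta\ed\Delta'$ by \eqref{eq:probe} and Proposition~\ref{prop:disjoint}. If $\tau_1>\tau_2$, then $\omega\cdot\ol pq\wo{\Delta'}\omega\cdot p\ol q$ for every world $\omega$ over the remaining atoms, while these two worlds are incomparable for $\Delta$. So $\Delta\not\ew\Delta'$. Since $\ed$ implies $\ew$, this is a reduction to both problems.
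\end{proof}

\section{Conclusions and Further Work}
\label{sec:conclusion}

For consistent belief bases, the rewritings that system W cannot detect in any context are exactly those licensed by system \Pw. Up to these rewritings every consistent base has a finest splitting, although it need not have one up to equality of inferences.

Our characterization uses contexts with new atoms, and we have not treated contexts confined to a fixed signature. We have also not treated the extension of system W to bases that make some worlds impossible. It remains to be seen whether lexicographic inference and c-inference have similar calculi, and whether conditional syntax splittings can be found up to strong equivalence in the same way.

\begin{thebibliography}{99}
\small

\bibitem[Beierle and Haldimann(2022)]{BH}
C.~Beierle and J.~Haldimann. Normal forms of conditional belief bases respecting inductive inference. In \emph{Proc.\ FLAIRS-35}, 2022.

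\bibitem[Beierle et~al.(2023)]{BHS}
C.~Beierle, J.~Haldimann, and L.~Schwarzer. Observational equivalence of conditional belief bases. In \emph{Proc.\ FLAIRS-36}, 2023.

\bibitem[Buss and Hay(1991)]{BussHay}
S.~R. Buss and L.~Hay. On truth-table reducibility to SAT. \emph{Information and Computation} 91, 1991.

\bibitem[Faber et~al.(2013)]{FTW}
W.~Faber, M.~Truszczy\'nski, and S.~Woltran. Strong equivalence of qualitative optimization problems. \emph{Journal of Artificial Intelligence Research} 47, 2013. arXiv:1112.0791.

\bibitem[Goldszmidt and Pearl(1996)]{GP}
M.~Goldszmidt and J.~Pearl. Qualitative probabilities for default reasoning, belief revision, and causal modeling. \emph{Artificial Intelligence} 84, 1996.

\bibitem[Haldimann and Beierle(2022)]{HB}
J.~Haldimann and C.~Beierle. Inference with system W satisfies syntax splitting. In \emph{Proc.\ KR}, 2022. arXiv:2202.05511.

\bibitem[Heyninck et~al.(2023)]{HKMHB}
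J.~Heyninck, G.~Kern-Isberner, T.~Meyer, J.~Haldimann, and C.~Beierle. Conditional syntax splitting for non-monotonic inference operators. In \emph{Proc.\ AAAI}, 2023.

\bibitem[Heyninck et~al.(2025)]{HBMS}
J.~Heyninck, R.~Booth, T.~Meyer, and L.-P. Spiegel. An analysis of the role of syntax in inductive inference. In \emph{Proc.\ KR}, 2025.

\bibitem[Kern-Isberner et~al.(2020)]{KBB}
G.~Kern-Isberner, C.~Beierle, and G.~Brewka. Syntax splitting = relevance + independence: New postulates for nonmonotonic reasoning from conditional belief bases. In \emph{Proc.\ KR}, 2020.

\bibitem[Komo and Beierle(2020)]{KB}
C.~Komo and C.~Beierle. Nonmonotonic inferences with qualitative conditionals based on preferred structures on worlds. In \emph{Proc.\ KI}, 2020. arXiv:2005.12713.

\bibitem[Kourousias and Makinson(2007)]{KM}
G.~Kourousias and D.~Makinson. Parallel interpolation, splitting, and relevance in belief change. \emph{Journal of Symbolic Logic} 72, 2007.

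\bibitem[Kraus et~al.(1990)]{KLM}
S.~Kraus, D.~Lehmann, and M.~Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. \emph{Artificial Intelligence} 44, 1990.

\bibitem[Lifschitz et~al.(2001)]{LPV}
V.~Lifschitz, D.~Pearce, and A.~Valverde. Strongly equivalent logic programs. \emph{ACM Transactions on Computational Logic} 2, 2001.

\bibitem[Parikh(1999)]{Parikh}
R.~Parikh. Beliefs, belief revision, and splitting languages. In \emph{Logic, Language and Computation}, vol.~2. CSLI, 1999.

\bibitem[Pearl(1990)]{Pearl}
J.~Pearl. System Z: A natural ordering of defaults with tractable applications to nonmonotonic reasoning. In \emph{Proc.\ TARK}, 1990.

\bibitem[Spakowski and Vogel(2000)]{SV}
H.~Spakowski and J.~Vogel. $\Theta_2^p$-completeness: A classical approach for new results. In \emph{Proc.\ FSTTCS}, 2000.

\bibitem[Turner(2003)]{Turner}
H.~Turner. Strong equivalence made easy: Nested expressions and weight constraints. \emph{Theory and Practice of Logic Programming} 3, 2003.

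\end{thebibliography}

\end{document}
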